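# Balanced Variance Reduction for Nonconvex Optimization: $\log\log n$ Repetitions Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finding an $\epsilon$-stationary point of an average of $n$ nonconvex functions when no component may be read more than $K$ times in a pass of $n$ reads. The case $K=1$ is sampling without replacement, and $K=n$ is the usual incremental oracle. If every component is smooth, we prove that the optimal gradient complexity over all randomized algorithms is $\Theta(n+n^{2^K/(2^{K+1}-1)}\epsilon^{-2})$, with constants independent of $K$. This is the exponent that stochastic nested variance reduction (SNVRG) attains with $K$ nested loops. In particular, the unrestricted rate $\sqrt n\,\epsilon^{-2}$ is attainable exactly when $K\ge\log\log n-O(1)$. Under averaged smoothness the optimal exponent is $(K+2)/(2K+2)$, and the threshold rises to $\Theta(\log n/\log\log n)$. A bound on any moment above the second restores a doubly logarithmic threshold.

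## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),$$

with smooth, possibly nonconvex components. The goal is a point with $\|\nabla F(x)\|\le\epsilon$. Gradient descent needs $O(n\epsilon^{-2})$ component gradients. SNVRG [1] and SPIDER [2] reduced the factor $n$ to about $\sqrt n$. The rate $O(n+\sqrt n\,\epsilon^{-2})$ is optimal under averaged smoothness [2, 3], and also when each component is smooth [4].

SNVRG, due to Zhou, Xu and Gu, approaches $\sqrt n$ through a sequence of exponents. With $K$ nested loops of lengths $T_1,\dots,T_K$, their Lemma A.1 allows batch sizes of order $(T_l\cdots T_K)^2$. Take $T_l=n^{2^{l-1}/(2^{K+1}-1)}$. For fixed $K$, each level then reads each component $O(1)$ times per epoch on average, and the complexity is

$$O\big(n+n^{2^K/(2^{K+1}-1)}\epsilon^{-2}\big).\tag{1}$$

The exponents are $2/3,\,4/7,\,8/15,\dots$, which explains their choice $K=\log\log n$. Since SPIDER reaches $\sqrt n$ without nesting, this sequence looks like a peculiarity of one estimator.

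Both methods draw their index sets independently, so a few components are read much more often than the average. Among $n$ independent draws, the most frequent index occurs about $\log n/\log\log n$ times [5]. Feeding each level from its own shuffled copy of the data would remove these rare repetitions. This leads to our question:

> *How many times must an optimal method return to the same component within one pass, and what is the best rate when only $K$ reads are allowed?*

We show that the rare repetitions cannot be removed. For smooth components the best rate with $K$ reads is exactly (1), so the exponents of SNVRG and the number $\log\log n$ are features of the problem itself.

### 1.1 Our Contributions

- We prove a lower bound for every $K$. It covers all randomized algorithms, with adaptive indices, unlimited memory, and any number of evaluations per read.
- We give a matching algorithm that samples a component according to how often it has already been read. For smooth components the bounds agree up to absolute constants. Under averaged smoothness they agree up to a factor $\sqrt K$.
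- We locate the least $K$ that permits the unrestricted rate, under every moment assumption between these two.

**Table 1.** Optimal coefficient of $\epsilon^{-2}$ with at most $K$ reads of a component per pass.

| Smoothness | $K=1$ | $K=2$ | $K=3$ | fixed $K$ | least $K$ for $O(\sqrt n)$ |
|---|---|---|---|---|---|
| each component | $n^{2/3}$ | $n^{4/7}$ | $n^{8/15}$ | $n^{2^K/(2^{K+1}-1)}$ | $\log\log n-O(1)$ |
| averaged | $n^{3/4}$ | $n^{2/3}$ | $n^{5/8}$ | $n^{(K+2)/(2K+2)}$ | $\Theta(\log n/\log\log n)$ |

### 1.2 Additional Related Work

**Shuffling.** Earlier work concerns the two ends of our range. At $K=1$, the shuffling variants of SVRG and SARAH in [6, 7, 8] have nonconvex complexity $O(n\epsilon^{-2})$. The lower bounds surveyed in [9] are specific to algorithms. Our subject is the dependence on $K$, for which we know of no earlier result.

**Lower bounds.** Chains of hidden coordinates and random rotations come from [10, 11, 12]. The $K=n$ case of our lower bound is the theorem of Peng, Tang and Jia [4]. Making the iterate encode earlier samples is an idea from generalization lower bounds for gradient methods [13]; here the encoding has to be forced on every algorithm. Functions whose gradient preserves a finite family of subspaces appear in [14]. We also use the sparsity of projections onto a simplex, as in [15].

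**Balls into bins.** Our two thresholds have the orders of the maximum load with one choice [5] and with two choices [16]. The squaring recursion behind our sampling rates is the one in the layered induction of [16].

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\log$ has base 2. For a vector $u$, the operations $u^+$ and $|u|$ act entrywise. We write $M_p(c_i)=(\frac1n\sum_i|c_i|^p)^{1/p}$, with the maximum for $p=\infty$. The symbols $O$ and $\lesssim$ hide absolute constants, and a subscript $p$ allows dependence on $p$.

## 2 Preliminaries

**Definition 2.1.** For $p\in[2,\infty]$, the finite sum is *$(L,p)$-smooth* if
$$M_p(\|\nabla f_i(x)-\nabla f_i(y)\|)\le L\|x-y\|\quad\text{for all }x,y.$$

The case $p=2$ is the averaged smoothness of [1], and $p=\infty$ says that each component is $L$-smooth. In all cases $F$ is $L$-smooth. We assume $n\ge4$ and $F(0)-\inf F\le\Delta$. No variance bound is assumed.

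**Definition 2.2.** In a *read*, an algorithm selects an index $i$ and makes one or more *calls*, each returning $f_i(x)$ and $\nabla f_i(x)$. Indices, points and the output may depend measurably on all earlier answers and on private randomness. Reads are grouped into consecutive *passes* of $n$ reads. The algorithm is *$K$-balanced* if it never reads an index more than $K$ times in one pass.

**Definition 2.3.** $P_K$ is the least number of passes $P\ge1$ with which some $K$-balanced algorithm finds an $\epsilon$-stationary point with probability at least $1/2$, on every instance in every dimension. The number of calls must be bounded independently of the dimension. We call $nP_K$ the *gradient complexity*.

Our rates are expressed through

$$\alpha=2-\frac2p,\qquad\gamma_0=0,\qquad\gamma_{l+1}=1+\alpha\gamma_l,\qquad\rho=n^{-1/\gamma_{K+1}}.$$

Thus $\gamma_l=2^l-1$ for $p=\infty$, and $\gamma_l=l$ for $p=2$.

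## 3 The Proposed Algorithm

**One epoch.** We use the recursive estimator of SARAH [17] and normalized steps as in [2]. The new part is the sampler. Let $I_l$ be the set of components read exactly $l$ times in the current pass. When $p>2$, a small set carries little of the second moment, so it can be sampled less often than its size suggests and then reweighted.

For $p>2$, let $T=\lceil\rho n/16\rceil$ and $\pi_l=2^{-l}\rho^{\alpha\gamma_l}$. Take independent coins $\theta_{t,l}\sim\mathrm{Bernoulli}(\pi_l)$ for $1\le t<T$ and $0\le l\le K$, and put $N_l=\sum_t\theta_{t,l-1}$. Let $\mathcal E$ be the event

$$N_{K+1}=0,\qquad\sum_lN_l\le n,\qquad N_l\le(l+1)^22^{-l}\rho^{\gamma_l}n\quad(1\le l\le K).$$

> **Algorithm 1.** One epoch from $x_0$ with step length $\eta$.
>
> 1. Compute $v_0=\nabla F(x_0)$ in one pass, and start a new pass.
> 2. Draw all coins, repeating until $\mathcal E$ holds.
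> 3. For $t=1,\dots,T$:
>    - Set $x_t=x_{t-1}-\eta v_{t-1}/\|v_{t-1}\|$, with $0/0=0$.
>    - If $t<T$, take the sets $I_l$ as they stand at the start of this step. For each $l$ with $\theta_{t,l}=1$ and $I_l\ne\emptyset$, read a uniform $i_l\in I_l$. Summing over these $l$, set
>    $$v_t=v_{t-1}+\sum_l\frac{|I_l|}{n\pi_l}\big[\nabla f_{i_l}(x_t)-\nabla f_{i_l}(x_{t-1})\big].$$
> 4. Fill the pass with distinct unread components, and return $x_T$.

For $p=2$, let $T=1+\lfloor n\min\{1,(K+1)\rho/6\}\rfloor$. Draw $T-1$ independent uniform indices and use one per step, with weight 1. Here $\mathcal E$ is the event that no index occurs more than $K$ times.

In both cases $\mathcal E$ makes the algorithm $K$-balanced, and a read uses at most two calls.

**The full method.** Run $S$ epochs, starting from $0$. Output a uniform choice among the points $x_0,\dots,x_{T-1}$ of all epochs.

**Space complexity.** The method stores $O(1)$ vectors and $O(n)$ integers.

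## 4 Main Theory

### 4.1 Convergence

Let $\nu=1$ for $p=2$, and $\nu=\sum_{l\ge0}(l+1)^42^{-(\alpha-1)l}$ for $p>2$.

**Lemma 4.1.** We have $\Pr(\mathcal E)\ge1/2$, and Algorithm 1 satisfies $\mathbb E\|v_t-\nabla F(x_t)\|^2\le2\nu TL^2\eta^2$ for all $t<T$.

**Theorem 4.2.** With $\eta=\epsilon/(20L\sqrt{\nu T})$ and $S=\lceil4\Delta/(\eta T\epsilon)\rceil$, the output satisfies $\mathbb E\|\nabla F(x_{\rm out})\|\le\epsilon/2$. Hence

$$P_K=O_p\Big(1+\frac{L\Delta}{\epsilon^2\sqrt{\rho n}}\Big)\ \ (p>2),\qquad P_K=O\Big(1+\frac{L\Delta}{\epsilon^2\sqrt{n\min\{1,K\rho\}}}\Big)\ \ (p=2).$$

### 4.2 Optimality

**Theorem 4.3.** There is an absolute constant $c>0$ with the following property. Let $p\in[2,\infty]$, $K\ge1$ and $K_p=\min\{K,1/(\alpha-1)\}$, and suppose

$$1\le P\le\frac{c\,L\Delta}{\epsilon^2\sqrt n\,\min\{1,K_p\sqrt\rho\}}.$$

For every $N$ there is a distribution over $(L,p)$-smooth instances with gap at most $\Delta$ on which every $K$-balanced algorithm with at most $P$ passes and $N$ calls fails with probability at least $9/10$.

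The hard function forces the algorithm to write down a large set of components that it has just read. The next descent direction is held only by those components. While rereading them, the algorithm must write down a subset, and so on. After $K+1$ rounds some component has been read $K+1$ times, so a new pass has begun.

**Corollary 4.4.** For $p>2$ and every $K$,

$$nP_K=\Theta_p\big(n+n^{\frac12+\frac1{2\gamma_{K+1}}}L\Delta\epsilon^{-2}\big).$$

For $p=2$ the same holds for each fixed $K$. Now let $n\to\infty$ with $L\Delta\epsilon^{-2}\ge\sqrt n$.

1. For $p>2$, $P_K=O(P_n)$ if and only if $K\ge\log\log n/\log\alpha-O(1)$.
2. For $p=2$, $P_K=O(P_n)$ requires $K\ge(\frac12-o(1))\log n/\log\log n$, and holds for $K\ge2\log n/\log\log n$.

**Remark 4.5.** For $p=\infty$ the rate is (1). SNVRG attains (1) even for $p=2$, because it limits repetitions only on average. For $p=2$ and fixed $K$, a hard limit costs a polynomial factor more.

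## 5 Conclusions and Future Work

We determined how the complexity of nonconvex finite sums depends on the number of repetitions allowed in a pass. Two questions remain. For $p=2$ our bounds differ by up to $\sqrt K$, which leaves the constant in the threshold open. Also, our hard instances have at least exponential dimension. They rule out better dimension-free guarantees, but faster balanced methods may exist in moderate dimension.

## References

[1] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS 2018; arXiv:1806.07811.

[2] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.

[3] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML 2021.

[4] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

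[5] G. Gonnet. Expected length of the longest probe sequence in hash code searching. J. ACM, 1981.

[6] G. Malinovsky, A. Sailanbayev, P. Richtárik. Random reshuffling with variance reduction: New analysis and better rates. arXiv:2104.09342.

[7] D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, A. Beznosikov. Variance reduction methods do not need to compute full gradients. arXiv:2502.14648.

[8] D. T. Nguyen, T. H. Tran, L. M. Nguyen. Adjusted shuffling SARAH. arXiv:2506.12444.

[9] Random reshuffling: General analysis and improved rates. arXiv:2612.42798, Section 8.

[10] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[11] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[12] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

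[13] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. ALT 2025.

[14] B. Kirchheim, E. Kopecká, S. Müller. Do projections stay close together? J. Math. Anal. Appl., 2009.

[15] A. Martins, R. Astudillo. From softmax to sparsemax. ICML 2016.

[16] Y. Azar, A. Broder, A. Karlin, E. Upfal. Balanced allocations. SIAM J. Comput., 1999.

[17] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML 2017.

## A Proof of the Main Theoretical Results

### A.1 Proof of Lemma 4.1

Let $p>2$. We have $\mathbb EN_l\le(\rho n/16)\pi_{l-1}=2^{-l-3}\rho^{\gamma_l}n$ and $\rho^{\gamma_{K+1}}n=1$. By Markov's inequality, and a union bound over $l$ for the third condition, each condition in $\mathcal E$ fails with probability at most $1/8$.

Run the epoch with unconditioned coins, and stop after the first step at which the partial counts violate $\mathcal E$. Until then $I_0,\dots,I_K$ partition $[n]$, and $|I_l|\le(l+1)^22^{-l}\rho^{\gamma_l}n$.

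Put $\delta_i=\nabla f_i(x_t)-\nabla f_i(x_{t-1})$. Given the past, $v_t-v_{t-1}$ is a sum of independent terms with total mean $\frac1n\sum_i\delta_i$. By Hölder's inequality its variance is at most

$$\sum_l\frac{|I_l|}{n\pi_l}\cdot\frac1n\sum_{i\in I_l}\|\delta_i\|^2\le L^2\eta^2\sum_l\frac{(|I_l|/n)^\alpha}{\pi_l}\le\nu L^2\eta^2.$$

So the stopped error is a martingale with second moment at most $\nu TL^2\eta^2$. On $\mathcal E$ it is never stopped. Conditioning on $\mathcal E$ at most doubles the expectation of a nonnegative variable.

For $p=2$, the unconditioned increments are unbiased with variance at most $L^2\eta^2$. Also

$$\Pr(\mathcal E^c)\le n\binom{T-1}{K+1}n^{-K-1}\le n(e\rho/6)^{K+1}<\tfrac12,$$

and we condition in the same way. ∎

### A.2 Proof of Theorem 4.2

Smoothness gives

$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|v_t-\nabla F(x_t)\|+L\eta^2/2.$$

Summing over all $ST$ steps and applying Lemma 4.1,

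$$\mathbb E\|\nabla F(x_{\rm out})\|\le\frac\epsilon4+\frac{\sqrt2\,\epsilon}{10}+\frac\epsilon{40}<\frac\epsilon2.$$

Markov's inequality gives success probability $1/2$. The method uses $2S=O(1+L\Delta\epsilon^{-2}\sqrt{\nu/T})$ passes. ∎

### A.3 Proof of Theorem 4.3

**Lemma A.1 (key lemma).** Let $n=n_0,n_1,\dots,n_q$ be positive integers with $n_{r+1}\le n_r/2$, and put

$$\ell_r=\sqrt{n_{r+1}(n/n_r)^\alpha}+\sqrt{n_r/n_{r+1}}\qquad(0\le r<q).$$

Suppose that either (i) $q=K+1$ and $n_q>q$, or (ii) $q=1$ and $n_1=\lfloor n/2\rfloor$. For all $P,N\ge1$ there is a random $(L_1,p)$-smooth instance, with $L_1$ an absolute constant and gap $O(P\sum_r\ell_r)$, such that every $K$-balanced algorithm with at most $P$ passes and $N$ calls outputs a point of gradient norm greater than $1/300$ with probability at least $9/10$.

Replace each component $f$ of this instance by $\frac{L_1(300\epsilon)^2}Lf\big(\frac{Lx}{300\epsilon L_1}\big)$. The smoothness becomes $L$, the gradient threshold becomes $\epsilon$, and the gap becomes $O(P\epsilon^2\sum_r\ell_r/L)$. It remains to achieve $\sum_r\ell_r\lesssim\sqrt n\min\{1,K_p\sqrt\rho\}$.

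Case (ii) gives $\ell_0\lesssim\sqrt n$, which suffices when $K_p\sqrt\rho>1/4$.

Otherwise $\rho\le1/16$, and we use case (i) with $n_r=\lceil4^r\rho^{\gamma_r}n\rceil$. Then $n_{K+1}=4^{K+1}$, and rounding changes each size by a factor of at most 2. Hence $n_{r+1}\le8\rho n_r\le n_r/2$ and

$$n_{r+1}(n/n_r)^\alpha\le8\cdot4^{-(\alpha-1)r}\rho n.$$

The first terms of the $\ell_r$ therefore sum to $O(K_p\sqrt{\rho n})$. The second terms sum to at most $\rho^{-1/2}+\sum_{r\ge1}\sqrt{n_r}\lesssim\sqrt{\rho n}$, because $\rho\ge n^{-1/2}$. ∎

### A.4 Proof of Corollary 4.4

The rates follow from Theorems 4.2 and 4.3. When $L\Delta\epsilon^{-2}\ge\sqrt n$, these theorems also give $P_n=\Theta_p(L\Delta\epsilon^{-2}/\sqrt n)$.

For $p>2$, the ratio $P_K/P_n$ is bounded exactly when $\gamma_{K+1}=(\alpha^{K+1}-1)/(\alpha-1)=\Omega(\log n)$. For $p=2$, boundedness requires $K^2\rho=\Omega(1)$ and follows from $K\rho=\Omega(1)$. Substituting $\rho=n^{-1/(K+1)}$ gives the claim. ∎

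## B Proof of Key Lemma A.1

### B.1 The hard function

Variables come in blocks called *registers*. A register $u$ has a *length* $r>0$, and its Euclidean coordinates are $ru$. We write $\partial_u$ for the derivative in $u$ and $\nabla$ for the Euclidean gradient, whose $u$-block is $\partial_u/r$. Second derivatives are understood almost everywhere. A function $H$ is *tangent* to a subspace $W$ if $\nabla H(W)\subset W$.

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,\frac12]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le3$. Put

$$\kappa(u)=1-\chi(\|u\|/40),\qquad\zeta(u)=\chi(\|u\|)\kappa(u).$$

Call $u$ *off* if $\|u\|\le\frac12$, and *on* if $\|u^+\|\ge1$ and $\|u\|\le20$.

**Records.** Let $D=Pq$ in case (i) and $D=5P+1$ in case (ii). At depth $t\le D$, set $r=t\bmod q$ and

$$k=2n_{r+1},\qquad g=\lfloor n_r/k\rfloor,\qquad m=2^J\in[\ell_r,2\ell_r),$$

with $J$ an integer. We suppress the dependence on $t$. Note that $J\ge1$, $gk\ge n_r/2$ and $\sqrt k+\sqrt g\lesssim m$.

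We build a tree of *records* of depth $D$, with levels $E_0=\{\text{root}\},E_1,\dots,E_D$. Every record other than the root has a *label* $I\subset[n]$. The *pool* of $e\in E_t$ is $[n]$ if $q\mid t$, and its label otherwise.

For $t<D$, fix $k$ disjoint groups $\mathcal G_1,\dots,\mathcal G_k$ of size $g$ in the pool of $e$. The children of $e$ are the triples $(e,I,\pm)$, where $I\subset\bigcup_j\mathcal G_j$ meets each group at most once and $|I|\ge k/2=n_{r+1}$. Thus every pool is large enough for its groups.

**Ladder.** This piece copies a vector into registers of increasing length. With $\vartheta(s)=s(1-\chi(s/2))$, define

$$U(u)=\|u\|^2-2\kappa(u)\vartheta(\|u^+\|^2),$$

$$\Lambda_C(u_0,\dots,u_J)=C\sum_{l=0}^J2^lU(u_l)-\sum_{l=1}^J2^l\zeta(u_{l-1})\kappa(u_l)\langle u_{l-1},u_l\rangle.$$

**Reader.** This piece identifies members of a group $\mathcal G$ that contributed to a vector. For $i\in\mathcal G$ let $\psi_i=(1,\mathbf e_i)\in\mathbb R\times\mathbb R^{\mathcal G}$, and let $\bar\psi$ be their mean. For $s\in\{1,2\}$ put

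$$h_s(b)=\max\Big\{\langle\beta,b\rangle-\tfrac s2\|\beta\|^2:\ \beta\ge0,\ \textstyle\sum_i\beta_i=\sqrt g\Big\}.$$

For $\xi=(\xi_0,\xi')$ and $a\in\mathbb R^{\mathcal G}$, let $b=400\sqrt g\,\xi'$, $\Gamma=\xi_0+h_1(b)/(400g)$, and

$$\Psi(\xi,a)=\chi(2\Gamma)\,\kappa(\xi)\kappa(a)\,\frac{h_1(b+a)-h_1(b)}{\sqrt{h_1(b)-h_2(b)}}.$$

**Merger.** This piece combines the groups into labels. Let

$$\sigma(u)=\big(\cos\tfrac{\pi\zeta(u)}2,\ \sin\tfrac{\pi\zeta(u)}2\cdot u/\|u\|\big),\qquad\sigma(0)=(1,0).$$

For $u_j\in\mathbb R^{\mathcal G_j}$, the unit vector $\bigotimes_j\sigma(u_j)$ has one coordinate for each set $I$ that meets every group at most once. The first coordinate of a factor stands for missing that group. Define $\Sigma(u_1,\dots,u_k)$ by giving the child $(e,I,\pm)$ this coordinate, multiplied by $\pm1$.

**Cell.** Each record $e$ of depth less than $D$ has the following registers:

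- $y=(y_1,\dots,y_k)$ of length $m$, with $y_j\in\mathbb R\times\mathbb R^{\mathcal G_j}$;
- $a_{j,l}\in\mathbb R^{\mathcal G_j}$ of length $2^l/\sqrt k$, for $1\le j\le k$ and $0\le l\le J$;
- $o$ of length 1, indexed by the children of $e$.

Write $w=(y,(a_{j,l}))$. For $i\in\mathcal G_j$, let $A_i$ equal $\frac n{g\sqrt k}\psi_i$ in block $j$ and zero elsewhere. For other $i$, let $A_i=0$. Then

$$\bar A=\frac1n\sum_iA_i=\frac{(\bar\psi,\dots,\bar\psi)}{\sqrt k},\qquad\|\bar A\|\le\sqrt2,\qquad M_p(\|A_i\|)=\sqrt{2k}\Big(\frac n{gk}\Big)^{\alpha/2}\lesssim m.\tag{2}$$

Define

$$\Phi_i(w,o)=C_1m\Big(\frac{\|y\|^2}2-\kappa(y)\langle A_i,y\rangle\Big)+\frac1k\sum_j\Big[\Lambda_{C_2}(a_{j,\cdot})-\Psi(\sqrt k\,y_j,a_{j,0})\Big]-\kappa(o)\langle\Sigma(a_{\cdot,J}),o\rangle.$$

Split this as $\Phi_i=Q+G+G_i$, where

$$Q=\frac{C_1m}2\|y\|^2+\frac{C_2}k\sum_{j,l}2^l\|a_{j,l}\|^2,\qquad G_i=-C_1m\,\kappa(y)\langle A_i,y\rangle.$$

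The remainder $G$ does not depend on $i$. A bar denotes an average over $i$.

**Assembly.** For $1\le t\le D$, take registers $z^t_0,\dots,z^t_J\in\mathbb R^{E_t}$ of lengths $1,2,\dots,2^J$. The register $z^t_0$ is the concatenation of the registers $o_e$ for $e\in E_{t-1}$. Let $z^0_J$ be the constant 1.

Put $\phi(s)=s^2\chi(|s|/\delta_0)$, where $\delta_0=\frac1{10}(\sum_t|E_t|)^{-1/2}$. At depth $t$, abbreviate $z=z^t_J$ and $v_e=(w_e,o_e)/z_e$. The components are

$$f_i=\sum_{t=1}^D\Lambda_{C_3}(z^t_\cdot)+\sum_{t=0}^{D-1}\sum_{e\in E_t}\Big[Q_e(w_e)+\zeta(z)\phi(z_e)\,(G_e+G_{e,i})(v_e)\Big].\tag{3}$$

A term with $\phi(z_e)=0$ is zero. Write $f_i=f^0+f^1_i$, where $f^1_i$ collects the terms containing $G_{e,i}$. The absolute constants $C_1,C_2,C_3$ are fixed in Appendix C.2.

### B.2 Properties of the construction

**Lemma B.1.** The function $f^0$ is $O(1)$-smooth. The functions $f^1_i$ are $C^\infty$ and satisfy $M_p(\|\nabla^2f^1_i(x)\dot x\|)\lesssim\|\dot x\|$ for all $x,\dot x$. Moreover $F(0)=0$ and $\inf F\ge-O(P\sum_r\ell_r)$. Finally, $F$ is a positive definite quadratic plus a function with bounded gradient.

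**Lemma B.2.** If $\|\nabla F\|\le1/100$, then $z^D_J$ is on.

To track what an algorithm can know, give each record a set $B_e$, initially empty. The root is *known* from the start, and a child $(e,I,\pm)$ is known when $I\subset B_e$. At a call to $f_i$, go through the tree from the root down and add $i$ to $B_e$ for every known $e$.

The *current subspace* $W$ consists of the points at which:

- every $z^t_l$ is supported on known records;
- in each cell $e$, we have $y_j\in\mathrm{span}\{\psi_i:i\in B_e\cap\mathcal G_j\}$, and every $a_{j,l}$ is supported in $B_e$.

This subspace only grows, and it is determined by the sequence of indices called.

**Lemma B.3.** After a call to $f_i$, both $f^0$ and $f^1_i$ are tangent to $W$.

**Lemma B.4.** Let $H$ be $L$-smooth and tangent to every member of a finite family $\mathcal W$ of subspaces. Let $\Pi_W$ denote orthogonal projection. For every $\eta>0$ and every ball $\mathcal B$ about the origin, there are $\delta>0$ and an $(L+\eta)$-smooth function $\tilde H$ such that:

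1. $\tilde H(x)=\tilde H(\Pi_Wx)$ whenever $W\in\mathcal W$ and $\mathrm{dist}(x,W)<\delta$;
2. $|\tilde H-H|\le\eta$ and $\|\nabla\tilde H-\nabla H\|\le\eta$;
3. if $H$ is $C^2$, then so is $\tilde H$, and $\|\nabla^2\tilde H(x)\dot x\|\le\|\nabla^2H(x)\dot x\|+\eta\|\dot x\|$ for $x\in\mathcal B$.

### B.3 Proof of Lemma A.1

**No record of depth $D$ becomes known.** Suppose one does. Let $\tau_t$ be the call at which its ancestor of depth $t$ becomes known, with $\tau_0=0$. Every member of the label at depth $t+1$ is called during $[\tau_t,\tau_{t+1}]$. Unless it is the index called at $\tau_t$, a new read of it begins in $(\tau_t,\tau_{t+1}]$.

In case (ii), each depth therefore takes at least $\lfloor n/2\rfloor-1\ge n/5$ reads. The total exceeds $Pn$, a contradiction.

In case (i), fix $0\le s<P$. The labels at depths $sq+1,\dots,sq+q$ are nested, and the last has more than $q$ elements. Choose an element of it that is not called at any of $\tau_{sq},\dots,\tau_{sq+q-1}$. It is read $q=K+1$ times during $(\tau_{sq},\tau_{sq+q}]$, so this interval contains a boundary between passes. This gives $P$ distinct boundaries, which is impossible within $P$ passes.

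**Embedding.** Let $d_0$ be the dimension of (3). By Lemma B.1 there is $R_0$ with $\langle\nabla F(x),x\rangle\ge\|x\|$ whenever $\|x\|\ge R_0$. Choose

$$R\ge4R_0+1+\max_i\big(|f_i(0)|+\|\nabla f_i(0)\|\big).$$

For each $i$, apply Lemma B.4 to $f^0$ and to $f^1_i$. Use $\eta=1/600$, the ball of radius $2R$, and the family of subspaces that can be current after a call to $f_i$. Let $\tilde f_i$ be the sum of the two results, and take a common $\delta<1$.

For a uniformly random isometry $V:\mathbb R^{d_0}\to\mathbb R^d$, define

$$\hat f_i(X)=\Big(1-\chi\Big(\frac{\|X\|}{2R}\Big)\Big)\tilde f_i(V^\top X)+C_4\big((\|X\|-R/2)^+\big)^2.$$

On the ball of radius $2R$ we have $M_p(\|\nabla\tilde f_i\|)\lesssim R$ and $M_p(\tilde f_i)\lesssim R^2$. By the product rule, $(\hat f_i)$ is $(O(1),p)$-smooth. Its gap is $O(P\sum_r\ell_r)$.

Suppose $\|\nabla\hat F(X)\|\le1/300$, and put $x=V^\top X$. The first term of $\hat F$ has gradient $O(R)$, so a large constant $C_4$ forces $\|X\|<R$. There,

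$$\nabla\hat F(X)=V\nabla\tilde F(x)+\mu X,$$

where $\mu\ge0$, and $\mu=0$ unless $\|X\|>R/2$. Taking the inner product with $Vx$ gives $\|x\|<R_0$. If $\mu>0$, then $\|X-Vx\|\ge\|x\|$, so $\mu\|x\|\le\mu\|X-Vx\|\le1/300$. In either case $\|\nabla F(x)\|\le1/100$. By Lemma B.2, $x$ is at distance at least 1 from the final current subspace.

**Hiding.** Let $W_s$ be the current subspace after call $s$. Consider an ideal run in which call $s$ is answered with $V^\top$ replaced by $\Pi_{W_s}V^\top$.

The history of this run before call $s$ depends on $V$ only through its restriction to $W_{s-1}$. Given the history, the algorithm's randomness and this restriction, the rest of $V$ is a uniformly random isometry into $(VW_{s-1})^\perp$. So if the next point $X_s$ has norm at most $2R$, then conditionally

$$\mathbb E\,\mathrm{dist}(V^\top X_s,W_{s-1})^2\le\frac{4R^2d_0}{d-d_0}.$$

The same holds for the output. For large $d$, all of these at most $N+1$ distances are below $\delta$ with probability at least $9/10$.

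On that event the real run equals the ideal run. This follows from Lemma B.4(1) for points of norm at most $2R$, and answers at larger points do not involve $V$. By the previous step, the output has gradient norm greater than $1/300$. ∎

## C Proof of Technical Lemmas

We use the following facts about the three pieces.

**Lemma C.1 (ladder).** Suppose that $\|2^{-l}\partial_{u_l}\Lambda_C-c_l\|\le1/2$ for all $l$, where:

- $c_l=0$ for $0<l<J$, and $\|c_0\|,\|c_J\|\le B$;
- $\|c_0^+\|>1/2$ if $u_0$ is off;
- $c_J=0$ if $u_J$ is off.

If $C-B$ exceeds a suitable absolute constant, then $u_J$ is on.

**Lemma C.2 (reader).**

1. As a function of $(\sqrt g\,\xi,a)$, $\Psi$ and its first two derivatives are $O(1)$.
2. If $\|\xi-\bar\psi\|\le1/10$ and $a$ is off, then $\partial_a\Psi\ge0$ and $\|\partial_a\Psi\|>1/2$.
3. For $B\subset\mathcal G$, $\Psi$ is tangent to $\mathrm{span}\{\psi_i:i\in B\}\times\mathbb R^B$.

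**Lemma C.3 (merger).** $\Sigma$ and its first two derivatives are $O(1)$, uniformly in $k$. If at least $k/2$ of its arguments are on, then $\|\Sigma^+\|=\|(-\Sigma)^+\|=1$.

### C.1 Proof of Lemma B.1

Call a function $H$ on a cell *$\lambda$-tame* if two conditions hold:

- its $j$-th Euclidean derivative is $O(\lambda m^{2-j})$ for $j=0,1,2$;
- near each point $v$, it depends only on a set of coordinates on which $v$ has Euclidean norm $O(m)$.

The function $G_i$ vanishes for $\|y\|\ge40$ and is $(\|A_i\|/m)$-tame.

The function $G$ is 1-tame. It is locally independent of each block $\sqrt k\,y_j$, $a_{j,l}$ or $o$ of norm greater than 40, and the other blocks have total Euclidean norm $O(m)$. Its three parts obey the following bounds up to constants, by direct differentiation and Lemmas C.2 and C.3.

| Part of $G$ | value | gradient | Hessian | $\langle\text{gradient},v\rangle$ |
|---|---|---|---|---|
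| ladders, without their quadratics | $m$ | $\sqrt{J+1}$ | $1$ | $m$ |
| readers | $1$ | $1+\sqrt g/m$ | $1+g/m^2$ | $\sqrt g$ |
| merger | $1$ | $1$ | $1$ | $\sqrt k$ |

Together with (2), these bounds also give

$$|H(v)|+|\langle\nabla H(v),v\rangle|\lesssim m\qquad\text{for }H=G+\tfrac1n\textstyle\sum_iG_i.\tag{4}$$

Now let $H_e$ be $\lambda_e$-tame for $e\in E_t$. The $j$-th Euclidean derivative of $\phi(z_e)H_e(v_e)$ is $O(\lambda_e(m|z_e|)^{2-j})$. This follows from the chain rule: $|\phi^{(j)}(s)|\lesssim|s|^{2-j}$, the variable $z_e$ has length $m$, and differentiating $v_e$ in $z_e$ gives $-v_e/z_e$, whose relevant part has norm $O(m/|z_e|)$.

The $j$-th derivative of $\zeta(z)$ is $O(m^{-j})$ and vanishes for $\|z\|>40$. For $\|z\|\le40$, the product rule and Cauchy–Schwarz give

$$\Big\|\nabla^2\Big[\zeta(z)\sum_e\phi(z_e)H_e(v_e)\Big]\dot x\Big\|^2\lesssim\sum_e\lambda_e^2\big(\|\dot x_e\|^2+z_e^2\|\dot x^t\|^2\big).$$

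Here $\dot x_e$ is the part of $\dot x$ in $(z_e,w_e,o_e)$, and $\dot x^t=(\dot x_e)_{e\in E_t}$. Different depths use disjoint variables because $J\ge1$.

Take $H_e=G_e$, and note that the $Q_e$ and the ladders $\Lambda_{C_3}$ are $O(1)$-smooth. This proves the claim for $f^0$. For $H_e=G_{e,i}$, (2) gives $M_p(\lambda_{e,i})\lesssim1$. The triangle inequality for $M_{p/2}$ then proves the claim for $f^1_i$.

All terms of (3) vanish at 0. Once the quadratics are removed, the remaining terms have bounded gradients. By (4), their contribution to $F$ has size $O(m)$ at each depth. ∎

### C.2 Proof of Lemma B.2

**One cell.** We claim that, for any $o$,

$$\|\nabla_w\bar\Phi(w,o)\|\le\tfrac1{10}\quad\Longrightarrow\quad\|\Sigma^+\|=\|(-\Sigma)^+\|=1.\tag{5}$$

The $y$-block of the gradient is $C_1(y-\partial_y[\kappa(y)\langle\bar A,y\rangle])$ plus a reader term of norm $O(\sqrt g/m)=O(1)$. For large $C_1$, the expression in parentheses therefore has norm at most $1/100$. Since $\|\partial_y[\kappa\langle\bar A,y\rangle]\|\le4\sqrt2$, we get $\|y\|<20$, and then $\|y-\bar A\|\le1/100$. So all but $k/100$ groups satisfy $\|\sqrt k\,y_j-\bar\psi\|\le1/10$.

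The $a_{j,l}$-block of the gradient is $k^{-1/2}(2^{-l}\partial_{a_{j,l}}\Lambda_{C_2}-c_l)$, where

$$c_0=\partial_a\Psi,\qquad c_J=\frac km\,\partial_{a_{j,J}}\big[\kappa(o)\langle\Sigma,o\rangle\big],$$

and the other $c_l$ are zero. For all but $k/25$ groups, these blocks all have norm at most $1/(2\sqrt k)$.

By Lemma C.3, the mean of $\|c_J\|^2$ over the groups is $O(k/m^2)=O(1)$. So $\|c_J\|=O(1)$ for all but $k/100$ groups. Also $c_J=0$ if $a_{j,J}$ is off.

For large $C_2$, Lemmas C.1 and C.2 show that $a_{j,J}$ is on for every group outside these three exceptional sets. More than $k/2$ groups remain, and Lemma C.3 gives (5).

**Induction on depth.** The constant $z^0_J=1$ is on. Suppose $z=z^t_J$ is on, so that $\zeta(z)=1$ and $\sum_ez_e^2\ge1$. We apply Lemma C.1 to the ladder $z^{t+1}$.

Its top force $c_J$ comes from the cells of depth $t+1$. It vanishes if $z^{t+1}_J$ is off or if $t+1=D$. In general it is $O(1)$, by (4) and the identity

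$$\partial_{z_e}[\phi(z_e)H(v_e)]=\phi'(z_e)H(v_e)-\frac{\phi(z_e)}{z_e}\langle\nabla H(v_e),v_e\rangle.$$

Its bottom force $c_0$ has blocks $\frac{\phi(z_e)}{z_e}\,\partial_o[\kappa(o)\langle\Sigma,o\rangle](v_e)$ for $e\in E_t$, so it is also $O(1)$. Neither bound depends on $C_3$.

Suppose $z^{t+1}_0$ is off. Since $\nabla Q$ is linear, $\nabla_{w_e}F=z_e\nabla_w\bar\Phi_e(v_e)$ whenever $|z_e|\ge\delta_0$. Give $e$ the weight $z_e^2$, and discard:

- the records with $|z_e|<\delta_0$, of total weight at most $1/100$;
- the other records with $\|\nabla_w\bar\Phi_e(v_e)\|>1/10$, of total weight at most $1/100$;
- the records with $\|o_e\|>20|z_e|$, of total weight at most $1/1600$.

For each remaining record, the block of $c_0$ is $z_e\Sigma$. By (5), its positive part has norm $|z_e|$. Hence $\|c_0^+\|^2\ge0.97$. For large $C_3$, Lemma C.1 shows that $z^{t+1}_J$ is on. ∎

### C.3 Proof of Lemma B.3

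Fix a point of $W$. If a coordinate vanishes on all rungs of a ladder, the corresponding partial derivatives vanish too. So all ladders are tangent to $W$, as are all the $Q_e$. Also $\nabla\zeta(z)$ is parallel to $z$.

If $e$ is unknown, or more generally if $z_e=0$, its term containing $\phi$ vanishes near the point. Otherwise $e$ is known, its coordinate $z_e$ is unrestricted, and $v_e$ satisfies the same linear conditions as $(w_e,o_e)$. Three terms remain to be checked.

- The gradient of $G_{e,i}$ lies in the span of $y$ and $A_i$, and $i\in B_e$.
- The readers are covered by Lemma C.2(3).
- For the merger, both $\Sigma$ and $o$ are supported on labels inside $B_e$, so the derivative in $o$ is too. For $i'\in\mathcal G_j\setminus B_e$, the value $\langle\Sigma,o\rangle$ depends on coordinate $i'$ of $a_{j,J}$ only through $\|a_{j,J}\|$. That coordinate is zero, so the derivative vanishes. ∎

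### C.4 Proof of Lemma B.4

Close $\mathcal W$ under intersection, which preserves tangency. Process its members in order of nondecreasing dimension. We maintain tangency to all members, and property (1) for those already processed.

Let $W$ be the next member. Write $\Pi=\Pi_W$, $r=\mathrm{dist}(x,W)$ and $E=H\circ\Pi-H$. Tangency gives $\nabla E(x)=\nabla H(\Pi x)-\nabla H(x)$, so $\|\nabla E\|\le Lr$ and $|E|\le Lr^2/2$. Put

$$H'=H+\omega E,\qquad\omega=\chi\big(\varepsilon\ln(\delta'/r)\big),$$

with $\omega=1$ on $W$. Then $\omega=1$ near $W$, which gives (1) for $W$, and $\omega=0$ for $r\ge\delta'$. Since $\|\nabla\omega\|\lesssim\varepsilon/r$ and $\|\nabla^2\omega\|\lesssim\varepsilon/r^2$,

$$\nabla^2H'=(1-\omega)\nabla^2H+\omega\nabla^2(H\circ\Pi)+O(\varepsilon L).$$

So the changes in value and gradient, and the increase in smoothness, are as small as we wish for small $\varepsilon$ and $\delta'$.

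If $H$ is $C^2$, the symmetric matrix $\nabla^2H(\Pi x)$ preserves $W$ and therefore commutes with $\Pi$. Thus $\|\nabla^2(H\circ\Pi)(x)\dot x\|\le\|\nabla^2H(\Pi x)\dot x\|$. Uniform continuity on $\mathcal B$ gives (3) with an arbitrarily small error.

Consider another member $W'$.

- If $W'\supset W$, it has not yet been processed. For $x\in W'$, the vector $\nabla H'(x)$ is a combination of $\nabla H(x)$, $\nabla H(\Pi x)$ and $x-\Pi x$, all of which lie in $W'$.
- Otherwise $W\cap W'$ has already been processed. For small $\delta'$, a point $x$ within $\delta'$ of both $W$ and $W'$ lies in the neighborhood of $W\cap W'$ where (1) holds. So does $\Pi x$, and the two points have the same projection onto $W\cap W'$. Hence $E(x)=0$, and $H'=H$ near $W'$.

There are finitely many steps, so the errors can be made to sum to at most $\eta$. ∎

## D Proofs of the Auxiliary Lemmas

### D.1 Proof of Lemma C.1

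If $\|u\|\le20$ and $\|u^+\|\le1$, then $\partial_uU=-2|u|$. If $\|u\|>20$, then $0\le\vartheta\le2$ and $|\vartheta'|\le3$ give

$$\|\partial_uU\|\ge40-2\big(\tfrac6{40}+6\sqrt2\big)>1.$$

So $\|\partial_uU\|>1$ whenever $u$ is neither on nor off. All other terms of $2^{-l}\partial_{u_l}\Lambda_C-c_l$ have total norm at most $B+O(1)$. For large $C-B$, every rung is therefore on or off.

Suppose $u_l$ is the first rung that is off. Both $\zeta$ and its gradient vanish there, so

$$2^{-l}\partial_{u_l}\Lambda_C-c_l=-2C|u_l|-c,$$

where $c=c_0$ if $l=0$ and $c=u_{l-1}$ otherwise. This vector has norm at least $\|c^+\|>1/2$, a contradiction. ∎

### D.2 Proof of Lemma C.2

The maximizer in $h_s$ is $\beta_s(b)=\nabla h_s(b)=(b-\tau_s\mathbf 1)^+/s$, where $\tau_s$ makes the entries sum to $\sqrt g$. It is the projection of $b/s$ onto a simplex, so it is 1-Lipschitz. It also satisfies $\|\beta_s\|\ge1$. Since $\tau_2\le\tau_1$, we have $\beta_1\le2\beta_2$ entrywise.

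Put $Z=\sqrt{h_1-h_2}$. Substituting each maximizer into the other problem gives

$$\tfrac12\|\beta_2\|^2\le Z^2\le\tfrac12\|\beta_1\|^2.$$

Hence $Z\ge1/\sqrt2$, and $\|\beta_1\|,\|\beta_2\|\lesssim Z$.

(1) Since $\nabla Z=(\beta_1-\beta_2)/(2Z)$, the first two derivatives of $Z$ in $b$ are $O(1)$. For $\|a\|\le40$, the numerator $h_1(b+a)-h_1(b)$ and its gradient are $O(Z)$, and its Hessian is $O(1)$. So the quotient and its first two derivatives in $(b,a)$ are $O(1)$. The same holds for the cutoff factors, because $\partial_\xi\Gamma=(1,\beta_1/\sqrt g)$ is bounded and $O(1)$-Lipschitz in $\xi$.

(2) Testing $h_1$ with the uniform $\beta$ gives $\Gamma\ge0.9-0.1-1/800>1/2$. So all cutoff factors equal 1, and $\partial_a\Psi=\beta_1(b+a)/Z\ge0$. Its norm is at least

$$\sqrt2\,\frac{\|\beta_1(b)\|-1/2}{\|\beta_1(b)\|}\ge\frac1{\sqrt2}.$$

(3) The span in question is $\{\xi:\mathrm{supp}\,\xi'\subset B,\ \xi_0=\sum_i\xi'_i\}$. On it, $\Gamma\le\xi_0+\max_i\xi'_i\le2\|\xi'^+\|_1$.

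If $\Gamma<1/4$ or $\|a\|>40$, then $\Psi$ vanishes near the point. Otherwise $\|b^+\|_1\ge50\sqrt g$ and $\|(b+a)^+\|_1\ge10\sqrt g$. The thresholds in $\beta_1(b)$, $\beta_2(b)$ and $\beta_1(b+a)$ are then positive, so all three vectors are supported in $B$.

The derivative $\partial_a\Psi$ is a combination of $a$ and $\beta_1(b+a)$, so it lies in $\mathbb R^B$. The derivative $\partial_\xi\Psi$ is a combination of

$$\xi,\qquad(1,\beta_1(b)/\sqrt g),\qquad(0,\beta_1(b+a)-\beta_1(b)),\qquad(0,\beta_1(b)-\beta_2(b)).$$

Each of these lies in the span, because every $\beta$ has sum $\sqrt g$. ∎

### D.3 Proof of Lemma C.3

The map $\sigma$ is smooth and has bounded first and second derivatives. Along a direction $(\dot u_j)$, we have $\|\dot\sigma_j\|\lesssim\|\dot u_j\|$ and $\|\ddot\sigma_j\|\lesssim\|\dot u_j\|^2$. Also $\dot\sigma_j\perp\sigma_j$, since $\sigma_j$ is a unit vector.

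The terms in the first derivative of $\bigotimes_j\sigma_j$ are therefore orthogonal, and its squared norm is $\sum_j\|\dot\sigma_j\|^2\lesssim\|\dot u\|^2$.

In the second derivative, the terms that differentiate one factor twice have total norm at most $\sum_j\|\ddot\sigma_j\|\lesssim\|\dot u\|^2$. The mixed terms are orthogonal for distinct pairs. Their sum has squared norm $4\sum_{j<j'}\|\dot\sigma_j\|^2\|\dot\sigma_{j'}\|^2\lesssim\|\dot u\|^4$. Passing to $\Sigma$ is a linear map of norm at most $\sqrt2$.

If $u_j$ is on, the first coordinate of $\sigma(u_j)$ is zero. So if at least $k/2$ arguments are on, the whole unit vector $\bigotimes_j\sigma(u_j)$ is supported on sets of size at least $k/2$. Each of its coordinates appears in $\Sigma$ with both signs, which gives $\|\Sigma^+\|=\|(-\Sigma)^+\|=1$. ∎
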